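# On the Existence of Unbiased Measures and Tests of Conditional Mean Independence on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, the martingale difference divergence is the expectation of a statistic of four observations, so conditional mean independence can be assessed without estimating the mean. We prove that this property characterizes flatness. On any Riemannian manifold, with the response confined to an arbitrarily small ball, a statistic whose expectation vanishes under conditional Fréchet mean independence and grows quadratically away from it exists if and only if the ball is flat. On symmetric spaces, we show that a statistic centered under the null can detect only the Euclidean factor of the mean. Hence every similar or unbiased test on a sphere has power equal to its level, at every sample size. On positive definite matrices, such tests see only the log-determinant. Curvature also limits arbitrary tests. With $N$ strata, the Euclidean separation rate is attainable at a bounded stratum size exactly when the ball is flat. On small balls of curved symmetric spaces, order $\log N$ observations per stratum are necessary and sufficient.

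## 1. Introduction

Directions, shapes and covariance matrices are commonly modeled as points of a Riemannian manifold. The regression of such a response $Y$ on a covariate $X$ is described by the conditional Fréchet mean (Petersen & Müller, 2019), and the first question about it is whether

$$H_0:\ \mathbb E(Y|X)=\mathbb E(Y)\quad\text{a.s.}$$

The spread and shape of $Y$ may depend on $X$ under $H_0$. Permutation arguments and measures of full dependence, such as distance covariance (Székely et al., 2007; Lyons, 2013), therefore address a different hypothesis.

For linear responses, the martingale difference divergence (MDD) of Shao & Zhang (2014) measures departures from $H_0$. It has an unbiased estimator of order four, in Euclidean and in Hilbert spaces (Park et al., 2015; Lee et al., 2020). The unknown mean is removed exactly by subtracting one observation from another.

Zeng et al. (2026) introduced a manifold version, MMDD, by mapping the data to the tangent space at the Fréchet mean. Their estimator plugs in the sample mean, whose error enters the null limit. Other recent procedures for random objects also use estimated means and asymptotic calibration (Cai et al., 2026; He et al., 2026; Song et al., 2026). This leaves open whether a better construction could remove the mean exactly, as MDD does. The question matters most when the mean varies freely across many small strata and cannot be estimated consistently.

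This paper answers it. Our contributions are as follows. (1) An unbiased divergence exists if and only if the curvature vanishes. No completeness, analyticity or sign of curvature is assumed. (2) On a class of manifolds containing all symmetric spaces, we determine which alternatives an exactly centered statistic can detect. (3) In stratified designs, we show that curvature worsens the minimax rate over all tests, and we find the order of replication that restores it.

To our knowledge, these results are new even for $\mathbb S^2$. The closest geometric results concern the curvature bias of the sample mean (Pennec, 2019) and the rank of squared distance matrices (Balov, 2008). Treating expectations as polynomials in the law goes back to Halmos (1946) and Bickel & Lehmann (1969). Completeness of the order statistic in restricted models was studied by Hoeffding (1977), Fisher (1982) and Mattner (1996), and the existence of similar tests by Linnik (1968).

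Our stratified model is an incidental parameter problem (Neyman & Scott, 1948). Flatness plays the role in it that the logistic link plays in Chamberlain (2010); see Bonhomme (2012) and Dhaene & Weidner (2023) for exact and approximate differencing. Our rate bounds use the duality between mixtures and polynomials (Lepski et al., 1999), and Gonchar's (1972) idea that multivaluedness limits rational approximation.

Section 2 treats unbiased divergences and tests, and Section 3 treats stratified designs. Section 4 gives examples and Section 5 concludes. Proofs are in Appendix A.

## 2. Unbiased Divergences on Manifolds

### 2.1. Preliminaries

Let $\mathcal M$ be a smooth Riemannian manifold of dimension $m$, with distance $d$. Call an open geodesic ball $B$ *regular* if:

- $B$ is convex and relatively compact in a strongly convex open set on which $d^2$ is smooth;
- the Hessian of $\frac12d^2(\cdot,y)$ is at least $\frac12I$ on $B$ for every $y\in B$;
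- every law $P$ on $B$ has a unique Fréchet mean $b(P)$, which lies in $B$.

All sufficiently small balls are regular (Karcher, 1977). Throughout, $Y$ lies in a regular ball $B$ and $X\in\mathbb R^q$. Cut loci and nonunique means thus play no part in our results. We call $B$ *flat* if the curvature vanishes on it.

For a signed measure $\nu$ on $B$, put $\Lambda_p\nu=\int\mathrm{Log}_p(y)\,d\nu(y)$. This is minus the gradient at $p$ of $F_\nu=\frac12\int d^2(\cdot,y)\,d\nu(y)$. For every law $P$ and every $p\in B$, the Hessian bounds give

$$\tfrac12\,d(p,b(P))\le|\Lambda_pP|\le C\,d(p,b(P)).\tag{1}$$

In particular, $H_0$ holds if and only if $\mathbb E(\mathrm{Log}_p(Y)|X)=0$ a.s. for some $p\in B$. With $\mu$ the Fréchet mean of $Y$, $K$ a Gaussian kernel and $(X',Y')$ an independent copy, Zeng et al. (2026) define

$$\mathrm{MMDD}=\mathbb E\big[\langle\mathrm{Log}_\mu(Y),\mathrm{Log}_\mu(Y')\rangle K(X-X')\big].$$

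Fix $x_0\ne x_1$ in $\mathbb R^q$. Let $[P,Q]$ be the joint law under which $X$ is uniform on $\{x_0,x_1\}$ and the two conditional laws of $Y$ are $P$ and $Q$. Write

$$\Delta(P,Q)=d^2(b(P),b(Q)).$$

### 2.2. Existence of an Unbiased Divergence

For a real statistic $h$ of $n$ i.i.d. observations from a joint law $\mathbb P$, let $D_h(\mathbb P)=\mathbb E h$. The order $n$ is arbitrary.

**Definition 2.1** (Unbiased Divergence). The statistic $h$ is *centered* if $D_h(\mathbb P)=0$ for every finitely supported $\mathbb P$ satisfying $H_0$. It is an *unbiased divergence* if, in addition, for each finite $S\subset B$ there is $c_S>0$ such that

$$D_h([P,Q])\ge c_S\,\Delta(P,Q)\quad\text{for all laws }P,Q\text{ on }S.\tag{2}$$

No continuity or invariance is required of $h$. Condition (2) is the quadratic growth behind the power of MDD against $n^{-1/2}$ alternatives. The population MMDD has this growth. At $[P,Q]$ we have $\Lambda_\mu P=-\Lambda_\mu Q$, so (1) gives

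$$\mathrm{MMDD}=\tfrac12\{K(0)-K(x_0-x_1)\}\,|\Lambda_\mu P|^2\ge c\,\Delta(P,Q).\tag{3}$$

**Theorem 2.2.** *For a regular ball $B$ in any smooth Riemannian manifold, the following are equivalent:*

1. *$B$ is flat;*
2. *MMDD has an unbiased estimator for some sample size;*
3. *an unbiased divergence exists.*

The proof shows that the Hessian of $D_h$ would express suitable coordinates of the logarithmic map as rational functions along every geodesic. The Jacobi equation permits this only when the curvature vanishes.

### 2.3. What a Centered Statistic Can Detect

On most manifolds used in practice, we can drop (2) and obtain a stronger conclusion.

**Assumption 2.3.** $B$ is isometric to a regular ball in $\mathbb R^k\times\mathcal M_+\times\mathcal M_-$. Here $\mathcal M_+$ is a closed, simply connected, real analytic Riemannian manifold, and $\mathcal M_-$ is a symmetric space of noncompact type. Any factor may be a point.

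Small balls in every symmetric space have this form (Helgason, 1978). Let $\pi$ be the projection onto $\mathbb R^k$.

**Theorem 2.4.** *Under Assumption 2.3, the following are equivalent for a law $\mathbb P$ on $\mathbb R^q\times B$:*

1. *$D_h(\mathbb P)=0$ for every bounded centered statistic $h$, of every order;*
2. *$\mathbb E(\pi(Y)|X)$ is almost surely constant.*

A possibly randomized test of level $\alpha\in(0,1)$ is *similar* if its rejection probability equals $\alpha$ throughout $H_0$. It is *unbiased* if that probability is at most $\alpha$ under $H_0$ and at least $\alpha$ otherwise.

**Corollary 2.5.**

1. *If $B$ is flat, there is a similar test based on four observations whose power exceeds $\alpha$ at every alternative.*
2. *Under Assumption 2.3, every similar or unbiased test, at every sample size, has power exactly $\alpha$ whenever $\mathbb E(\pi(Y)|X)$ is constant. If $k=0$, this holds at every law on $\mathbb R^q\times B$.*

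## 3. Stratified Tests

We now consider all tests, biased or not, of whether a binary covariate affects the mean within strata. Each of $N$ independent strata has an unobserved pair $(P,Q)$ of laws on $B$, drawn from an unknown distribution $\Pi$. From each stratum we observe $r$ independent draws from $P$ and $r$ from $Q$. We test

$$\int\Delta\,d\Pi=0\qquad\text{against}\qquad\int\Delta\,d\Pi\ge\varepsilon.$$

Let $\varepsilon^*(N,r)$ be the infimum of the $\varepsilon$ for which some test has worst-case type I and type II errors summing to at most $1/2$.

**Theorem 3.1.** *Fix $r\ge2$.*

1. *If $B$ is flat, then $\varepsilon^*(N,r)\asymp N^{-1/2}$.*
2. *If $B$ is not flat, then $N^{1/2}\varepsilon^*(N,r)\to\infty$.*
3. *If $B$ is not flat and Assumption 2.3 holds, then $\inf_N\varepsilon^*(N,r)>0$.*

In case 3, some alternatives generate exactly the same data as a null, however many strata are observed. We next determine how fast $r$ must grow.

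**Assumption 3.2.** The metric is real analytic. Some totally geodesic submanifold of dimension at least two, possibly $\mathcal M$ itself, has a unit tangent vector $u$ at a point of $B$ whose Jacobi operator $R(\cdot,u)u$ is invertible on the orthogonal complement of $u$ in that submanifold.

This covers all non-flat analytic surfaces, and all analytic metrics with strictly positive or strictly negative curvature at one point of $B$. It also covers all non-flat symmetric spaces, since they contain totally geodesic surfaces of constant nonzero curvature.

**Theorem 3.3.**

1. *Under Assumption 3.2, there are $C<\infty$ and $\beta<1/2$ such that $\varepsilon^*(N,r)\ge e^{-Cr}N^{-\beta}$ for all $N,r\ge1$.*
2. *If the metric is analytic and the radius of $B$ is sufficiently small, then $\varepsilon^*(N,r)\le8N^{-1/2}+2^{1-r}$.*

When both parts apply, $r\ge\frac12\log_2N$ suffices for the rate $N^{-1/2}$, and $r\ge c\log N$ is necessary.

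## 4. Examples

The first three examples include the manifolds studied by Zeng et al. (2026).

**Example 1: Spheres.** For $\mathbb S^m$ with $m\ge2$, we have $k=0$, so every similar or unbiased test has constant power. The same holds for hyperbolic spaces, $SO(3)$ and planar shape spaces.

**Example 2: Gaussian laws with the Wasserstein metric.** Univariate Gaussians form a flat half-plane, so the Euclidean theory applies. In higher dimensions the space is curved (Takatsu, 2011). It is also incomplete, but Theorems 2.2 and 3.1(2) still apply.

**Example 3: Positive definite matrices.** With the affine-invariant metric, $\mathcal P_d=\mathbb R\times SL(d)/SO(d)$, and $\pi(Y)$ is proportional to $\log\det Y$. Thus no similar or unbiased test detects a covariate that rotates or reshapes the mean matrix while preserving its determinant.

**Example 4: A cone.** Theorem 2.4 does not extend to all manifolds. For $m\ge3$, give $\mathbb R^m\setminus\{0\}$ the metric $4|p|^2|dp|^2$. This is the cone over a sphere of radius $2$, which is curved and has no Euclidean factor. The cosine law gives, locally,

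$$d^2(p,y)=(|p|^2+|y|^2)^2-4\langle p,y\rangle^2.$$

So $p=b(P)$ satisfies $A_Pp=|p|^2p$, where $A_P=\int(2yy^\top-|y|^2I)\,dP$. The polynomial $\det(A_P-A_Q)$ therefore vanishes when the means agree. It is not identically zero, because $\int yy^\top d(P-Q)$ can be a small nonzero multiple of $I$. Nontrivial centered statistics thus exist here, although by Theorem 2.2 none is an unbiased divergence.

## 5. Conclusion and Discussion

The exact removal of the mean in MDD is possible only in flat space. On a curved symmetric space, a test that detects all mean effects cannot be similar or unbiased. It can still be asymptotically valid, or conservative. In finely stratified designs the loss affects all tests, and logarithmic replication repairs it.

Zeng et al. (2026) suggest a quantile version of their problem. For the spatial median, the obstruction appears even in flat space. The coordinates of $\mathrm{Log}_p(y)/|\mathrm{Log}_p(y)|$ are discontinuous only at $y=p$, so they are linearly independent across base points. The argument of Lemma A.3, with base points outside $S$, then shows that every centered statistic has mean zero at all finitely supported laws.

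We do not know whether, outside Assumption 2.3, Theorem 2.2 remains true when (2) is weakened to positivity under the alternative.

## A. Appendix

### A.1. Notation

For a finite $S\subset B$, identify signed measures on $S$ with $\mathbb R^S$, and put $H_p=\{\nu\in\mathbb R^S:\Lambda_p\nu=0\}$. Let $\Sigma_a$ be the set of laws on $S$ with all weights at least $a>0$.

For $0\le\varepsilon\le1\le L$, an *$(\varepsilon,L)$-certificate of order $r$ on $\Sigma_a$* is a polynomial

$$\Psi(P,Q)=\int g\,d(P^{\otimes r}\otimes Q^{\otimes r}),\qquad P,Q\in\mathbb R^S,\quad|g|\le L,$$

such that on $\Sigma_a^2$ we have $\Psi\ge\Delta$ everywhere and $\Psi\le\varepsilon$ wherever $\Delta=0$. Let $G(P)$ be the Hessian of $Q\mapsto\Psi(P,Q)$ at $Q=P$. Its entries are homogeneous polynomials of degree $2r-2$. Constants $c,C$ may depend on $B,S,a$, but not on $r,N,\varepsilon,L$.

Along a unit-speed geodesic $\gamma$ in $B$, use a parallel orthonormal frame and let $R(s)$ be the symmetric $m\times m$ matrix of the Jacobi operator. Define $J$ by

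$$\partial_s^2J(s,t)+R(s)J(s,t)=0,\qquad J(t,t)=0,\qquad\partial_sJ(t,t)=I.$$

We use the following standard facts. First, $J(t,s)=-J(s,t)^\top$. Second, the differential of $\mathrm{Log}_{\gamma(t)}$ at $\gamma(s)$ is $(s-t)J(s,t)^{-1}$. Third, $U=(\partial_sJ)J^{-1}$ is symmetric and satisfies

$$\partial_sU+U^2+R(s)=0,\qquad(s-t)U=I-\tfrac13(s-t)^2R(s)+O(|s-t|^3).\tag{4}$$

Finally, $(s-t)U(s,t)$ is the Hessian of $\frac12d^2(\gamma(t),\cdot)$ at $\gamma(s)$.

### A.2. Proof of Theorem 2.2

*Proof.* A flat regular ball is isometric to a Euclidean ball. There,

$$h=\langle Y_1-Y_3,Y_2-Y_4\rangle K(X_1-X_2)\tag{5}$$

is unbiased for MMDD, so 1 implies 2. By (3), 2 implies 3. If $h$ is an unbiased divergence of order $n$, then $D_h([P,Q])/c_S$ gives a $(0,L)$-certificate of order $n$ on every $\Sigma_a$, for some $L$. Lemma A.2 below shows that $B$ is flat. $\square$

**Lemma A.1.** *Given an $(\varepsilon,L)$-certificate on $\Sigma_a$, let $P\in\Sigma_{2a}$ and $p=b(P)$. With $\zeta=Cr^2L\varepsilon^{1/6}$, every unit vector $\nu\in\mathbb R^S$ satisfies*

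$$\nu^\top G(P)\nu\ge c|\Lambda_p\nu|^2-\zeta,\qquad\text{and}\qquad|G(P)\nu|\le\zeta\ \text{ if }\nu\in H_p.$$

*In particular, $\ker G(P)=H_p$ when $\varepsilon=0$.*

*Proof.* The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$, so assume $\varepsilon>0$. Put $f(u)=\Psi(P,P+u\nu)$. For $|u|\le c_0/r$ with $c_0$ small, $P+u\nu$ is a multiple $M$ of a law in $\Sigma_a$, with $M^r\in[\frac12,2]$. In this range, $|f''|\le Cr^2L$ and $|f'''|\le Cr^3L$. Homogeneity and (1) give

$$0\le f(0)\le\varepsilon,\qquad f(u)\ge cu^2|\Lambda_p\nu|^2,\qquad f(u)\le2\varepsilon\ \text{ if }\nu\in H_p.$$

Take $u=c_0\varepsilon^{1/3}/r$ in

$$f''(0)=u^{-2}\{f(u)+f(-u)-2f(0)\}+O(r^3Lu).$$

With $\zeta_1=Cr^2L\varepsilon^{1/3}$, we obtain $\nu^\top G\nu\ge c|\Lambda_p\nu|^2-\zeta_1$ for all unit $\nu$, and $\nu^\top G\nu\le\zeta_1$ for unit $\nu\in H_p$. Thus $G'=G+\zeta_1I$ is positive semidefinite with norm at most $Cr^2L$. For unit $\nu\in H_p$,

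$$|G'\nu|^2\le\|G'\|\,\nu^\top G'\nu\le Cr^2L\zeta_1,$$

which gives the second bound. $\square$

**Lemma A.2.** *Suppose that for some fixed $r$, every $\Sigma_a$ on every finite $S\subset B$ has a $(0,L)$-certificate of order $r$, with $L$ depending on $S$ and $a$. Then $B$ is flat.*

*Proof.* Let $\gamma$ be a geodesic segment in $B$ and let $t_0$ be an interior time. Choose $y_1,\dots,y_m\in B$ and a small compact interval $\mathcal I$ around $t_0$ on which the matrix $A(t)$ with columns $\mathrm{Log}_{\gamma(t)}(y_i)$ is invertible. Put

$$z_y(t)=A(t)^{-1}\mathrm{Log}_{\gamma(t)}(y).$$

**Step 1. The functions $z_y$ are rational with a common denominator.** Let $S$ be finite and contain the $y_i$ and the endpoints of $\gamma$. The law $P_t$ on the endpoints with mean $\gamma(t)$ is affine in $t$. Put

$$P_t^\eta=(1-\eta)P_t+\eta\,\mathrm{Unif}(S).$$

By (1), $p=b(P_t^\eta)$ tends to $\gamma(t)$ uniformly as $\eta\to0$. For small $\eta$, the vectors $\mathrm{Log}_p(y_i)$ therefore form a basis. The coordinates $z_y^\eta(t)$ of $\mathrm{Log}_p(y)$ in this basis tend uniformly to $z_y(t)$.

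Take a certificate with $a=\eta/(2|S|)$. By Lemma A.1, the columns of $G(P_t^\eta)$ satisfy exactly the same linear relations as the vectors $\mathrm{Log}_p(y)$, $y\in S$. So some $m\times m$ minor $w_\eta(t)$ in the columns $y_1,\dots,y_m$ is not identically zero. By Cramer's rule, $w_\eta$ and all entries of $w_\eta z_y^\eta$ are polynomials of degree at most $\ell=2rm$.

Normalize $w_\eta$ and let $\eta\to0$ along a subsequence. This shows that the linear space

$$\{w:\ w\text{ and the entries of }wz_y,\ y\in S,\text{ are polynomials of degree at most }\ell\text{ on }\mathcal I\}$$

is nonzero. These finite-dimensional spaces decrease as $S$ grows, so one of minimal dimension lies in all of them. Hence a single $w\ne0$ works for every $y\in B$.

**Step 2. The exponential map preserves volume.** Let

$$\vartheta(s,t)=\frac{\det J(s,t)}{(s-t)^m}.$$

This function is positive and symmetric, and $\vartheta(t,t)=1$. Restrict $s,t$ to a subinterval of $\mathcal I$ where $w\ne0$, and put $\phi=w^m/\det A$.

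Differentiating $wz_y$ in $y$ preserves its being a polynomial in $t$ of degree at most $\ell$. Take the determinant of this derivative at $y=\gamma(s)$. It follows that $\phi(t)/\vartheta(s,t)$ is a polynomial in $t$ of degree at most $\ell m$. The function

$$T(s,t)=\frac{\phi(s)\phi(t)}{\vartheta(s,t)}$$

is symmetric, so it is a polynomial of bounded degree in each variable separately. By interpolation, it is a polynomial in $(s,t)$.

The columns of $J(\cdot,t)$ lie in the $2m$-dimensional space of Jacobi fields. By multilinearity, $\det J(s,t)$ is a finite sum of products of a function of $s$ and a function of $t$. The same is therefore true of

$$\frac{(s-t)^m}{T(s,t)}=\frac{\det J(s,t)}{\phi(s)\phi(t)}.$$

As $s$ varies, these rational functions of $t$ span a finite-dimensional space. They thus have a common denominator $v(t)$ and numerators of bounded degree. By symmetry up to sign, $v(s)v(t)(s-t)^m/T(s,t)$ is a polynomial in $(s,t)$. That is, $T$ divides $v(s)v(t)(s-t)^m$.

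Since $T(t,t)=\phi(t)^2\ne0$, the factor $s-t$ does not divide $T$. By unique factorization, $T$ is a function of $s$ times a function of $t$, and hence so is $\vartheta$. Therefore

$$\vartheta(s,t)^2=\vartheta(s,t)\vartheta(t,s)=\vartheta(s,s)\vartheta(t,t)=1.$$

**Step 3. The curvature vanishes.** Since $\vartheta\equiv1$, we have $\operatorname{tr}U=m/(s-t)$. Write $U=I/(s-t)+U_0$, with $U_0$ symmetric and traceless. The trace of (4) gives

$$\operatorname{tr}U_0^2=-\operatorname{tr}R(s).$$

As $t\to s$, $U_0\to0$, so $\operatorname{tr}R(s)=0$. Then $U_0\equiv0$, and (4) gives $R=0$. Since $w$ has finitely many zeros, continuity yields $R(t_0)=0$. The point and direction were arbitrary, so $B$ is flat. $\square$

### A.3. Proofs of Theorem 2.4 and Corollary 2.5

*Proof of Theorem 2.4.* The statistic (5) with $\pi(Y)$ in place of $Y$ is bounded and centered. Its mean is a Gaussian-weighted integral over $\xi\in\mathbb R^q$ of

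$$\big|\mathbb E[\{\pi(Y)-\mathbb E\pi(Y)\}e^{i\langle\xi,X\rangle}]\big|^2.$$

This is positive unless $\mathbb E(\pi(Y)|X)$ is constant. So 1 implies 2.

Conversely, suppose $\mathbb E(\pi(Y)|X)=z$, which lies in the open ball $\pi(B)$. Let $h$ be bounded and centered, and without loss of generality symmetric. Extend $D_h(\nu)=\int h\,d\nu^{\otimes n}$ to signed measures. By Lemma A.3 below, $D_h$ vanishes on the linear space of finitely supported $\nu$ satisfying

$$\sum_y\nu(x,y)(\pi(y)-z)=0\quad\text{for every }x.\tag{6}$$

By polarization, $\int h\,d\nu_1\cdots d\nu_n=0$ for all $\nu_1,\dots,\nu_n$ in that space.

Fix $k+1$ points of $B$ with affinely independent images under $\pi$. Let $\sigma_y$ be the signed measure on them with mass zero and $\int\pi\,d\sigma_y=z-\pi(y)$. Then $\nu_{x,y}=\delta_x\otimes(\delta_y+\sigma_y)$ satisfies (6). Since $\sigma_y$ is linear in $z-\pi(y)$, we have $\int\nu_{x,y}\,d\mathbb P(x,y)=\mathbb P$. Integrating the polarized identity in each argument gives $D_h(\mathbb P)=0$. $\square$

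*Proof of Corollary 2.5.* For part 1, reject with probability $\alpha+ch$, with $h$ from (5) and $c>0$ small.

For part 2, every finitely supported null law is a limit of alternatives, obtained by adding a small atom at $(x,y)$ with $x$ new and $y\ne\mu$. By continuity, an unbiased test $\varphi$ rejects with probability exactly $\alpha$ at such a law. Thus $\varphi-\alpha$ is centered whether $\varphi$ is similar or unbiased, and Theorem 2.4 applies. $\square$

**Lemma A.3.** *Under Assumption 2.3, fix $n$ and $z\in\pi(B)$. Every finite subset of $B$ lies in a finite $S\subset B$ with the following property. Let $\mathcal X\subset\mathbb R^q$ be finite. If a polynomial of degree at most $n$ on $\mathbb R^{\mathcal X\times S}$ vanishes at all positive multiples of null laws with full support, then it vanishes on the subspace $V$ defined by (6).*

*Proof.* Let $\mathcal M'=\mathcal M_+\times\mathcal M_-$. By repeated use of Lemma A.4, choose points $p_j=(z,p_j')\in B$, $1\le j\le n+1$, such that all coordinates of all the maps $\mathrm{Log}_{p_j'}$ are linearly independent. They remain independent together with the coordinates of $\pi-z$, which depend on a separate variable.

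Enlarge $S$ until all these functions are independent on $S$. Add the points $\exp_{p_j}(\pm\eta e_i)$, for orthonormal bases $(e_i)$ and small $\eta$. Each $p_j$ is then the mean of a strictly positive law on $S$.

Let $V_j\subset V$ consist of the $\nu$ with $\Lambda_{p_j}\nu(x,\cdot)=0$ for every $x$. Its strictly positive elements form a nonempty open subset of $V_j$ and are multiples of null laws. So the polynomial vanishes on $V_j$. If $\mathcal M'$ is a point, then $V_j=V$ and we are done.

Otherwise, independence provides linear coordinates on $V$ containing $n+1$ disjoint blocks, such that $V_j$ is the zero set of block $j$. Every monomial of the restricted polynomial must contain a variable from each block. Its degree is at most $n$, so it is zero. $\square$

**Lemma A.4.** *Let $O$ be a regular ball in $\mathcal M'=\mathcal M_+\times\mathcal M_-$. For $p\in O$, let $W_p$ be the space of functions $\langle u,\mathrm{Log}_p(\cdot)\rangle$ on $O$, with $u\in T_p\mathcal M'$. If $\mathcal U$ is a finite-dimensional space of analytic functions on $O$, then $W_p\cap\mathcal U=\{0\}$ for $p$ in a dense open set.*

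*Proof.* The condition $\dim(W_p\cap\mathcal U)\ge j$ is the vanishing of determinants that are analytic in $p$. It therefore holds either on all of $O$ or on a closed nowhere dense set. So this dimension attains its minimum $j(\mathcal U)$ on a dense open set. Let $j_*=\max_{\mathcal U}j(\mathcal U)$, and suppose $j_*>0$.

If $\mathcal U$ and $\mathcal U'$ both attain $j_*$, so does their sum. Then $W_p\cap\mathcal U=W_p\cap\mathcal U'$ on a dense open set, so $\mathcal U\cap\mathcal U'$ also attains $j_*$. Hence there is a unique smallest maximizer $\mathcal U_O$. By minimality, it is spanned by the spaces $W_p\cap\mathcal U_O$.

Let $O'\subset O$ be a smaller regular ball. Restriction of analytic functions to $O'$ is injective. Conversely, elements of $\mathcal U_{O'}$ extend to $O$, because they are sums of elements of the $W_p$. By the dichotomy above, restriction and extension both preserve $j(\cdot)$. So the two balls have the same $j_*$, and minimality gives $\mathcal U_O|_{O'}=\mathcal U_{O'}$.

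These spaces thus continue along every path in $\mathcal M'$. Since $\mathcal M'$ is simply connected, they are restrictions of one finite-dimensional space $\widehat{\mathcal U}$ of global analytic functions. By uniqueness, $\widehat{\mathcal U}$ is invariant under isometries. It is spanned by functions satisfying

$$f(\exp_pv)=\langle u,v\rangle\tag{7}$$

for some $p$ and some $u\ne0$. By analyticity, (7) holds for every $v\in T_p\mathcal M'$. Taking $v$ minimizing gives $|f|\le|u|\,d(p,\cdot)$, so all functions in $\widehat{\mathcal U}$ grow at most linearly.

The identity component of the isometry group of $\mathcal M_-$ is semisimple, with Cartan decomposition $\mathfrak k\oplus\mathfrak p$. In any finite-dimensional representation, each $Z\in\mathfrak p$ acts diagonalizably with real eigenvalues. An eigenfunction in $\widehat{\mathcal U}$ satisfies $f(e^{tZ}y)=e^{\lambda t}f(y)$ for all real $t$. The curve $e^{tZ}y$ has constant speed, so linear growth forces $\lambda=0$.

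Thus $\exp\mathfrak p$ acts trivially on $\widehat{\mathcal U}$. It carries the base point of $\mathcal M_-$ to every other point, so the functions in $\widehat{\mathcal U}$ depend only on the compact factor. They are therefore bounded, which contradicts (7). $\square$

### A.4. Proof of Theorem 3.1

*Proof.* **Part 1.** In a flat ball, let $Y_1,Y_2$ be the first draws from $P$ and $Y_1',Y_2'$ the first draws from $Q$. The statistic $\langle Y_1-Y_1',Y_2-Y_2'\rangle$ is bounded and has mean $\Delta(P,Q)$. Averaging over strata and applying Chebyshev's inequality gives the upper bound.

For the lower bound, take $P,Q$ with the same finite support and different means. Replace $(P,P)$ by $(P,Q)$ with probability $\eta$. The resulting $\chi^2$-divergence is $O(\eta^2)$ per stratum, so no test meets the error bound when $\eta\sqrt N$ is small.

**Part 2.** Suppose $\varepsilon^*(N,r)<CN^{-1/2}$ along a subsequence. On each $\Sigma_a$, Lemma A.5 below gives $(CN^{-1/2},L)$-certificates with $L$ bounded. A limit point is a $(0,L)$-certificate of order $r$. By Lemma A.2, $B$ is flat.

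**Part 3.** Take finitely supported $P,Q$ with $\Delta(P,Q)>0$ and $\int\pi\,dP=\int\pi\,dQ$. Apply Lemma A.3 with $n=2r$ and $\mathcal X=\{x_0,x_1\}$. It shows that a function on $S^{2r}$ with mean zero under every null pair has mean zero under $(P,Q)$. By linear duality,

$$P^{\otimes r}\otimes Q^{\otimes r}=\sum_jc_j\,P_j^{\otimes r}\otimes Q_j^{\otimes r}$$

for finitely many null pairs $(P_j,Q_j)$. Move the negative terms to the left and normalize. This gives an alternative $\Pi$ and a null $\Pi$ that generate the same data for every $N$. $\square$

**Lemma A.5.** *If $\varepsilon^*(N,r)<\varepsilon\le1$, then every $\Sigma_a$ has an $(\varepsilon,L)$-certificate of order $r$ with $L=1+3a^{-r}\varepsilon\sqrt N$.*

*Proof.* If $\Delta\le\varepsilon$ on $\Sigma_a^2$, take $g=\varepsilon$. Otherwise, let $\mathcal C_0$ and $\mathcal C_1$ be the sets of laws of one stratum's data under null and alternative distributions $\Pi$ on $\Sigma_a^2$. Both sets are compact and convex.

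For $\lambda_i\in\mathcal C_i$, the $N$-fold products are at total variation distance at least $1/2$. Hence $(1+\chi^2(\lambda_1,\lambda_0))^N\ge2$. All atoms of $\lambda_0$ have mass at least $a^{2r}$, so

$$\|\lambda_1-\lambda_0\|_1\ge\tau:=a^r\sqrt{(\log2)/N}.$$

By separation, there is a function $\varphi$ with $|\varphi|\le1$ and $\int\varphi\,d(\lambda_1-\lambda_0)\ge\tau$ for all such pairs. Put

$$\Phi(P,Q)=\int\varphi\,d(P^{\otimes r}\otimes Q^{\otimes r})-\max_{\lambda_0\in\mathcal C_0}\int\varphi\,d\lambda_0.$$

Then $\Phi\le0$ at null pairs, and $\int\Phi\,d\Pi\ge\tau$ whenever $\int\Delta\,d\Pi\ge\varepsilon$. This constraint is strictly feasible, so Lagrange duality gives $\kappa\ge0$ with

$$\Phi\ge\tau+\kappa(\Delta-\varepsilon)\quad\text{on }\Sigma_a^2.$$

Evaluating at a null pair gives $\kappa\ge\tau/\varepsilon$. Thus $\Psi=\Phi/\kappa+\varepsilon$ defines a certificate with $|g|\le2\varepsilon/\tau+\varepsilon\le L$. $\square$

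### A.5. Proof of Theorem 3.3

*Proof of part 1.* Restricting the model cannot increase $\varepsilon^*$. We may therefore work in a small regular ball of the submanifold in Assumption 3.2, and write $m$ for its dimension. Let $\gamma$ be the geodesic with $\dot\gamma(0)=u$.

**Step 1. A signed measure with two nondegenerate critical points.** Put

$$\nu_1=\delta_{\gamma(-s)}-2\delta_{\gamma(0)}+\delta_{\gamma(s)}.$$

Every point of $\gamma$ is critical for $F_{\nu_1}$. By (4), the Hessian at $\gamma(0)$ is $-\frac23s^2R(0)+O(s^3)$. Fix $s$ small. The Hessian is then invertible in the directions normal to $\gamma$, along an interval $\mathcal I$ around $0$.

For some $y$, the function $t\mapsto d^2(\gamma(t),y)$ is not a polynomial of degree at most two on $\mathcal I$. Otherwise, differentiating twice in $y$ would show that the expansion in (4) has no remainder. The Riccati equation would then read

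$$-\tfrac13(s'-t)R'(s')+\tfrac19(s'-t)^2R(s')^2=0\qquad(s',t\in\mathcal I),$$

which forces $R=0$.

For this $y$, the derivative $\partial_t\frac12d^2(\gamma(t),y)$ is strictly convex or strictly concave on a subinterval. Subtracting a secant line produces two simple zeros. Every affine function of $t$ is the derivative of $F_\nu\circ\gamma$ for a signed measure $\nu$ on two points of $\gamma$. So there is a finitely supported $\nu_2$ for which $F_{\nu_2}\circ\gamma$ has two nondegenerate critical points in $\mathcal I$.

Put $\nu_0=\nu_1+\eta\nu_2$. In Fermi coordinates, solve the normal critical point equations of $F_{\nu_0}$ by the implicit function theorem. The reduced function is

$$\text{const}+\eta F_{\nu_2}\circ\gamma+O(\eta^2)\quad\text{in }C^2.$$

For small $\eta>0$, $F_{\nu_0}$ therefore has two nondegenerate critical points $p_1\ne p_2$.

**Step 2. Propagation of smallness.** Choose a finite $S$ containing $p_1,p_2$ and the support of $\nu_0$. Take it large enough that $\Lambda_p$ is onto for all $p$ in a connected open set $O\ni p_1,p_2$, and that some strictly positive law $P_0$ on $S$ has mean $p_1$. Fix $a$ so that all weights of $P_0$ exceed $2a$.

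If $\varepsilon^*(N,r)\ge1$, there is nothing to prove. Otherwise let $\varepsilon^*(N,r)<\varepsilon\le1$, and take the certificate of Lemma A.5. The vector bundle

$$\Omega=\{(p,P,\nu):p\in O,\ P\in H_p,\ \nu\in H_p\}$$

is a connected analytic manifold. By Lemma A.1 and homogeneity, $|G(P)\nu|\le C^rL\varepsilon^{1/6}$ on a fixed neighborhood of $(p_1,P_0,0)$ in $\Omega$.

In each relatively compact analytic chart, $G(P)\nu$ extends holomorphically to a fixed complex neighborhood, where it is bounded by $C^rL$. We use the two-constants theorem: a holomorphic function bounded by $1$ on a planar domain and by $\eta\le1$ on a segment is bounded by $\eta^\theta$ on a given compact subset, with $\theta>0$ depending only on these sets. Applying it along lines in a finite chain of charts gives, on any fixed compact subset of $\Omega$,

$$|G(P)\nu|\le C^rL\varepsilon^\theta\tag{8}$$

for some fixed $\theta\in(0,1/6]$.

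**Step 3. A loss of rank.** For $P$ in a small closed ball around $\nu_0$, the two critical points persist as continuous functions $p_1(P),p_2(P)$. Thus (8) holds for unit vectors of both $H_{p_1(P)}$ and $H_{p_2(P)}$. These subspaces have codimension $m$. They stay a positive distance apart, because $\delta_{p_2}\in H_{p_2}\setminus H_{p_1}$.

So $G(P)$ has norm at most $C^rL\varepsilon^\theta$ on a subspace of codimension $m-1$. Its $m$-th largest singular value obeys the same bound, and all its $m\times m$ minors are at most $C^rL^m\varepsilon^\theta$. The minors are polynomials in $P$ of degree at most $2rm$. The bound therefore extends from the ball to $P_0$, with a larger $C$.

At $P_0$, Lemma A.1 gives $G(P_0)\ge c-\zeta$ as a quadratic form on the $m$-dimensional space $H_{p_1}^\perp$. Hence either $\zeta\ge c/2$, or some $m\times m$ minor is bounded away from zero. In both cases,

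$$C^rL^m\varepsilon^\theta\ge1.$$

Now $L\le C^r\max(1,\varepsilon\sqrt N)$. So either $\varepsilon^\theta\ge C^{-r}$ or $\varepsilon^{m+\theta}\ge C^{-r}N^{-m/2}$. Letting $\varepsilon\downarrow\varepsilon^*(N,r)$ proves the claim with $\beta=m/(2m+2\theta)$. $\square$

*Proof of part 2.* Use normal coordinates at the center of $B$, and let $\rho$ be its radius. Write

$$\mathrm{Log}_p(y)=y-p+E(p,y).$$

Both $E$ and $d^2$ extend holomorphically to a fixed neighborhood of the origin, with $E=O(|y-p|^2)$ and $\partial_pE=O(|y-p|)$.

Let $\nu$ be a complex measure on $B$ of total variation at most $12$. For small $\rho$, the map

$$p\mapsto\int\{y+E(p,y)\}\,d\nu(y)$$

is a $\frac12$-contraction of the complex ball $|p|\le24\rho$. Its fixed point is holomorphic in $\nu$ and equals $b(\nu)$ when $\nu$ is a law. Regard $(P,Q)$ as a measure $P\oplus Q$ on two disjoint copies of $B$. Then $\Delta$ extends holomorphically to measures of total variation at most $12$, with $|\Delta|\le1$ for small $\rho$.

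Let $j!\,h_j(y_1,\dots,y_j)$ be the Taylor coefficient of $\xi_1\cdots\xi_j$ in $\Delta(\sum_i\xi_i\delta_{y_i})$. The function $h_j$ is continuous, and Cauchy's estimate on $|\xi_i|\le12/j$ gives

$$|h_j|\le\frac{(j/12)^j}{j!}\le4^{-j}.$$

For finitely supported laws, Taylor's formula reads

$$\Delta(P,Q)=\sum_{j\ge0}\int h_j\,d(P\oplus Q)^{\otimes j}.$$

The $j$-th term is at most $2^{-j}$ in absolute value. Both sides are therefore weakly continuous, and the identity holds for all laws.

For $j\le r$, the $j$-th term is the expectation of a statistic of one stratum bounded by $2^{-j}$. Their sum is a statistic bounded by $2$ whose bias for $\Delta$ is at most $2^{-r}$. Reject when its average over strata exceeds $2^{-r}+4N^{-1/2}$. By Chebyshev's inequality, each error probability is at most $1/4$ when $\varepsilon\ge2^{1-r}+8N^{-1/2}$. $\square$
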